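# Multilevel Diversity Coding with Secure Regeneration: Separate Coding Need Not Achieve the MSR Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Liu, Tian and Shen proved that separate coding achieves the minimum-bandwidth point of multilevel diversity coding with secure regeneration, and conjectured the same for the minimum-storage (MSR) point. We disprove this conjecture. With $n$ nodes, $d<n$ helpers and $\ell\ge1$ eavesdropped repairs, if $d\ge40\ell$ then separate coding misses the MSR point for every tuple of positive message rates, even with nonlinear component codes. We then take $n=d+1$ and $d/\ell\to\infty$, with finitely many messages of rates $p_i$ and recovery thresholds $d-(u_i+o(1))\sqrt{\ell d}$. We find the leading term of the storage overhead of separate coding. If $\sum_ip_i(1-u_i)e^{u_i}\ge0$, a joint code has, to leading order, the overhead of a single message of threshold $d$, which no code can improve. For linear codes this condition is also necessary.

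## I. Introduction

A distributed storage system must keep its data available when nodes fail, and it must rebuild the failed nodes. In the $(n,k,d)$ exact-repair *regenerating code* problem, which originates in [1], any $k$ of $n$ nodes recover a file and any $d$ nodes rebuild another one. The tradeoff between storage and repair bandwidth runs from the *minimum-storage-regenerating (MSR)* point to the *minimum-bandwidth-regenerating (MBR)* point. Tian recently determined it for all codes when $k=d$ [2], and for linear codes in general [3].

Two extensions concern us here. In *multilevel diversity coding with regeneration* [4], there is one message $\mathsf M_k$ for each recovery threshold $k$. *Separate coding* stores each message with its own regenerating code. Tian and Liu [4] showed that this can be suboptimal in the interior of the tradeoff, but it achieves both the MSR point [4] and the MBR point [5].

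In the *secure regenerating code (SRC)* problem [6], [7], one file must be hidden from an eavesdropper who sees the repair data of $\ell$ nodes. Here even the minimum storage is hard to find, because a repair that downloads more also leaks more. For $k=d$, secure layered and determinant codes were given in [8], [9], and the tradeoff has a single corner exactly when $d\le4\ell+1$ [10].

Shao, Liu, Tian and Shen [11] combined the two models into *multilevel diversity coding with secure regeneration (MDC-SR)* and proved that separate coding achieves the MBR point. They closed by conjecturing that it achieves the MSR point as well.

We show that the conjecture is false. When $\ell\ge1$ and $d\ge40\ell$, it fails for every $n>d$ and every tuple of positive rates. The reason is that secrecy forces the message of threshold $d$ into a code with short parity checks. A data collector with fewer than $d$ nodes sees some of these checks in full, so they can carry a message of lower threshold. For $n=d+1$, $d/\ell\to\infty$ and thresholds within $O(\sqrt{\ell d})$ of $d$, we also determine how much data can be carried at no leading-order cost. This last result is sharp among linear codes.

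Writing the symbols of one code into the parity checks of another is a known device. Improved layered codes [12], cascade codes [13] and moulin codes [14] use it for a single message, and the four-node code of [4] mixes two messages without secrecy. Our constructions adapt it to several secret messages. Our converses build on an inequality of Tian [2] and on an iteration of Prakash and Krishnan [15] and Duursma [16].

Section II states the problem, Section III the results, and Section IV the proofs. Section V concludes.

*Notation.* We write $[a:b]=\{a,\dots,b\}$ and $N=d+1$. The $q$th exterior power of a vector space $U$ is $\Lambda^qU$.

## II. The MDC-SR Problem

Let $n>d>\ell\ge1$. The messages $\mathsf M_k$, $k\in[\ell+1:d]$, are independent and uniform, with sizes $B_k$. Node $i$ stores a function $\mathsf W_i$, of size $\alpha$, of the messages and an independent uniform key. There are three requirements.

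- *Message recovery.* Any $k$ nodes determine $\mathsf M_k$.
- *Node regeneration.* For each node $j$ and each set $\mathcal B$ of $d$ other nodes, every $i\in\mathcal B$ sends a function $\mathsf S^{\mathcal B}_{i\to j}$ of $\mathsf W_i$ of size $\beta$. These determine $\mathsf W_j$.
- *Repair secrecy.* For each set $\mathcal E$ of $\ell$ nodes, the tuple of messages is independent of $\mathsf S_{\to\mathcal E}$, the collection of all $\mathsf S^{\mathcal B}_{i\to j}$ with $j\in\mathcal E$.

A bar denotes division by $\sum_kB_k$. The tradeoff region is the closure of the achievable tuples $(\bar B,\bar\alpha,\bar\beta)$, where $\bar B=(\bar B_k)_k$.

Let $\alpha^*(\bar B)$ be the least $\bar\alpha$ in the region for given $\bar B$. This is the storage at the MSR point. By space sharing, $\alpha^*$ is convex. Define $\alpha^*_{\rm lin}(\bar B)$ in the same way, using only codes whose storage and repair maps are linear over a finite field.

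The SRC problem is the case $\bar B_k=1$. Let $w_k$ be its minimum storage over all codes, linear or not. The least storage of separate coding is
$$\hat\alpha(\bar B)=\sum_kw_k\bar B_k .$$
The conjecture of [11] implies that $\alpha^*=\hat\alpha$.

## III. Main Results

Let $t$ be the least positive integer with
$$\ell t^2+t\ge d+1. \tag{1}$$

**Theorem 1.** *Let $\ell\ge1$ and $n>d\ge40\ell$. The set of integers*
$$\mathcal G=\{k:\ 2\ell t\le k<d-4\ell t+3\ell\}$$
*is nonempty. If $\bar B_d>0$ and $\bar B_k>0$ for some $k\in\mathcal G$, then $\alpha^*(\bar B)<\hat\alpha(\bar B)$. In particular, separate coding misses the MSR point whenever all message rates are positive.*

Since $\ell t<\sqrt{\ell d}+\ell$, the set $\mathcal G$ contains all but $O(\sqrt{\ell d})$ of the thresholds.

The next theorem measures the loss. Put
$$\tau=\sqrt{d/\ell},\qquad s=\sqrt{\ell d},\qquad \Omega(\bar\alpha)=\tau\,(d\bar\alpha-1).$$
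Thus $\bar\alpha=\frac1d\big(1+\Omega\sqrt{\ell/d}\big)$, and we call $\Omega$ the *overhead*. Fix numbers $0\le u_1<\dots<u_L$ and positive rates $p_1,\dots,p_L$ with sum $1$. Consider any sequence of problems with
$$n=d+1,\qquad d/\ell\to\infty,\qquad \bar B_{k_i}=p_i,\qquad (d-k_i)/s\to u_i . \tag{2}$$

**Theorem 2.** *In the regime (2) the following hold.*

*(a) Separate coding has $\Omega(\hat\alpha)\to\sum_ip_if(u_i)$, where $f(u)=2$ for $u\le1$ and $f(u)=u+1/u$ for $u\ge1$.*

*(b) Always $\liminf\Omega(\alpha^*)\ge2$. Both $\Omega(\alpha^*)$ and $\Omega(\alpha^*_{\rm lin})$ tend to $2$ if*
$$\sum_{i=1}^Lp_i(1-u_i)e^{u_i}\ge0. \tag{3}$$

*(c) If (3) fails, then $\liminf\Omega(\alpha^*_{\rm lin})>2$.*

For example, take $u_1=0$ and $u_2=2$. A fraction $1/(1+e^2)\approx0.119$ of the data can then survive about $2\sqrt{\ell d}$ erasures while the overhead remains $2$. Separate coding needs about $2.06$.

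**Corollary 1.** *In the regime (2), if $u_1<1<u_L$, then $\limsup\Omega(\alpha^*)<\lim\Omega(\hat\alpha)$.*

Indeed, some tuple with positive rates at $k_1$ and $k_L$ only satisfies (3), and it has a strict gain because $f(u_L)>2$. Convexity of $\alpha^*$ transfers the gain to the given tuple.

## IV. Proof of the Main Results

The converse arguments use the following standard setup, as in [11].

1) *Number of nodes.* We keep only $N=d+1$ nodes. Each node then has one helper set, which we omit from the notation.

2) *Symmetry.* We take the product of independent copies of the code over all permutations of the nodes. This preserves linearity and the normalized parameters. It makes all entropies and dimensions below invariant under relabeling.

3) *Key quantities.* For $j\in[0:\ell]$, let $n_j=N-j$ and
$$\begin{aligned}F_j&=H(\mathsf W_{[1:N]}\mid\mathsf S_{\to[1:j]}),& a_j&=H(\mathsf W_N\mid\mathsf S_{\to[1:j]}),\\ v_j&=H(\mathsf S_{\to j+1}\mid\mathsf S_{\to[1:j]}),& b_j&=H(\mathsf S_{N\to j+1}\mid\mathsf S_{\to[1:j]}).\end{aligned}$$

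All constructions are over a sufficiently large finite field $\mathbb F$.

### A. Technical Lemmas

The first lemma is the usual coset coding argument [17].

**Lemma 1.** *Let $Y_1,\dots,Y_q$ be subspaces of $V$, with $|\mathbb F|$ large in terms of $q$ and $\dim V$.*

*(i) If every $\dim Y_i\ge B$, there is a linear map $\sigma:V\to\mathbb F^B$ such that, for $\mathsf X$ uniform on $V$, the value $\sigma(\mathsf X)$ is uniform and independent of each coset $\mathsf X+Y_i$.*

*(ii) If every $\dim Y_i\le\delta\le\dim V$, some subspace of codimension $\delta$ meets every $Y_i$ trivially.*

*Proof.* For (i), choose $\sigma$ surjective on each $Y_i$. For (ii), take the kernel of a surjection $V\to\mathbb F^\delta$ that is injective on each $Y_i$. Each requirement follows from the nonvanishing of a nonzero polynomial of degree at most $\dim V$ in the matrix entries. Over a large field they can be met together. ∎

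We use $\sigma(\mathsf X)$ as the message and the remaining coordinates of $\mathsf X$ as the key.

**Lemma 2.** *For $j\in[0:\ell]$ and $r\in[1:n_j-1]$,*
$$n_j(n_j-1)b_j\ \ge\ n_jv_j\ \ge\ r(r+1)F_j-r(r-1)n_ja_j. \tag{4}$$
*For $j<\ell$,*
$$F_{j+1}=F_j-v_j,\qquad n_{j+1}a_{j+1}\le(n_j-1)a_j-v_j. \tag{5}$$
*Moreover,*
$$\sum_kB_k\le F_\ell,\qquad B_k\le(k-\ell)a_\ell,\qquad\alpha\ge a_\ell+\ell b_\ell. \tag{6}$$

*Proof.* Tian [2, Theorem 1 and Section 4.3] proved the following. Let $\mathsf X_1,\dots,\mathsf X_m$ be arbitrary finite random variables. Let $\mathsf S_{ij}$ be a function of $\mathsf X_i$, and suppose that $(\mathsf S_{ij})_{i\ne j}$ determines $\mathsf X_j$ for each $j$. Then, for $r\in[1:m-1]$,
$$\sum_{i\ne j}H(\mathsf S_{ij})\ge r(r+1)H(\mathsf X_{[1:m]})-r(r-1)\sum_iH(\mathsf X_i). \tag{7}$$

The left side may be replaced by $\sum_jH((\mathsf S_{ij})_{i\ne j})$. To see this, take $\nu$ independent copies and compress the messages to each node by a Slepian–Wolf code [18] whose sum rate exceeds their joint entropy by $\epsilon$. Condition on the event that all decoders succeed. Repair is then exact, so (7) applies to the compressed messages. The event has probability $1-o(1)$, so conditioning changes the entropies on the right by $o(\nu)$. Divide by $\nu$, and let $\nu\to\infty$ and $\epsilon\to0$.

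Given a value of $\mathsf S_{\to[1:j]}$, the first $j$ nodes are constant and the other $n_j$ nodes repair one another. Applying the strengthened (7) and averaging gives the second inequality of (4). The first is subadditivity.

The identity in (5) is the chain rule. Since $\mathsf S_{N\to j+1}$ is a function of $\mathsf W_N$, we have $a_{j+1}\le a_j-b_j$. Together with $v_j\le(n_j-1)b_j$, this gives the rest of (5).

By symmetry and conditioning, $b_j\ge b_\ell$. Hence $\alpha\ge a_0\ge a_\ell+\ell b_\ell$. Finally, the messages keep their full entropy given $\mathsf S_{\to[1:\ell]}$, and under this conditioning $\mathsf W_{[\ell+1:k]}$ determines $\mathsf M_k$. This proves (6). ∎

In particular, (6) gives the known bound $w_k\ge1/(k-\ell)$ of [6].

For a subspace $D$ of a direct sum $X_1\oplus\dots\oplus X_m$, let $D_i$ be its projection to $X_i$, and put $\rho(D)=\sum_i\dim D_i-\dim D$.

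**Lemma 3 (Subcode lemma).** *Let $C\subseteq X_1\oplus\dots\oplus X_m$ be a subspace, and let $f_{ij}$ be linear maps on $X_i$. Suppose that $c_j=0$ whenever $c\in C$ and $f_{ij}(c_i)=0$ for all $i\ne j$. Then*
$$\sum_{i<j}\dim f_{ij}(C_i)\ge\sum_{r\ge0}\mu_r,\qquad\text{where }\ \mu_r=\max_{D\subseteq C}\big(\dim D-r\rho(D)\big).$$

Allowing only $D=C$ and $D=0$ gives the bound of [15], [16]. We need the freedom to use other subcodes. The proof is in the Appendix.

### B. Proof of Theorem 1

In this subsection $d\ge4\ell+2$, so that $t\ge3$. The minimality of $t$ gives
$$\ell(t-1)^2+t-1\le d, \tag{8}$$
and hence $\ell t\le d$ and $t+\ell\le d$. Put
$$\alpha_0=\binom d{t-1},\quad F=(t-1)\binom Nt,\quad B_0=(t-1)\binom{N-\ell}t,\quad\Gamma=\frac{B_0}{\alpha_0}.$$

We first show that the codes of [8], [9] have minimum storage at threshold $d$.

**Proposition 1.** *If $d\ge4\ell+2$, then $w_d\ge1/\Gamma$.*

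*Proof.* Write $A_j=n_ja_j$ and fix $r\in\{t-1,t\}$. Let $P_j(q)=(q-1)\binom{n_\ell}q/\binom{n_j}q$, and define $x_j,y_j$ by
$$x_j(q-1)+y_jq=P_j(q),\qquad q\in\{r,r+1\}.$$
Then
$$x_j=rP_j(r+1)-(r+1)P_j(r),\qquad y_j=rP_j(r)-(r-1)P_j(r+1),$$
$$\frac{P_j(r+1)}{P_j(r)}=\frac r{r-1}\cdot\frac{n_\ell-r}{n_j-r}.$$
Three facts follow.

- $y_j\ge0$ for all $j$.
- $x_j+y_j\ge0$ for $j\ge1$, because the displayed ratio is then at least $1$ by $r\ell\le d$.
- $x_0$ has the sign of $N-r-\ell r^2$.

We claim that $F_\ell\le x_jF_j+y_jA_j$ for all $j$. This holds at $j=\ell$, where $(x_\ell,y_\ell)=(1,0)$. If it holds at $j+1$, then (5) and $y_{j+1}\ge0$ give
$$F_\ell\le x_{j+1}F_j+y_{j+1}\big(1-\tfrac1{n_j}\big)A_j-(x_{j+1}+y_{j+1})v_j .$$
Inserting the lower bound (4) on $v_j$ bounds $F_\ell$ by a linear form in $(F_j,A_j)$. For $q\in\{r,r+1\}$, every relation used is an equality at the values
$$F_i=(q-1)\binom{n_i}q,\qquad A_i=q\binom{n_i}q,\qquad v_i=(q-1)\binom{n_i-1}{q-1}.$$
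The coefficients of the form therefore solve the equations defining $(x_j,y_j)$. This proves the claim.

Since $P_0(t)/t=\Gamma/N$, the case $j=0$ reads
$$F_\ell\le\Gamma a_0+x_0\big(F_0-(1-\tfrac1t)A_0\big).$$
By (1) and (8), $x_0\ge0$ for $r=t-1$ and $x_0\le0$ for $r=t$. One of the two choices makes the last term nonpositive. Thus $B_d\le F_\ell\le\Gamma\alpha$. ∎

**Proposition 2.** *Let $n>d>k\ge t+\ell$. There is a linear MDC-SR code with two messages and*
$$\alpha=\alpha_0\Big(F+\binom kt\Big),\qquad B_d=B_0F,\qquad B_k=B_0\binom{k-\ell}t .$$

*Proof.* We use the exterior-algebra description [14] of determinant codes [19]. Let $U=\mathbb F^d$ and $U'=\mathbb F^k$. Let $\pi:U\to U'$ keep the first $k$ coordinates, and write $\pi$ also for the induced map on exterior powers. Give the nodes distinct Vandermonde vectors $\mathbf u_i\in U$. Any $d$ of them form a basis of $U$, and any $k$ of the $\pi\mathbf u_i$ form a basis of $U'$.

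Define $\nabla:\Lambda^tU\to U\otimes\Lambda^{t-1}U$ by
$$\nabla(\mathbf v_1\wedge\dots\wedge\mathbf v_t)=\sum_i(-1)^{i-1}\mathbf v_i\otimes(\mathbf v_1\wedge\dots\widehat{\mathbf v_i}\dots\wedge\mathbf v_t).$$
It is injective, since the standard basis vectors have nonzero images with disjoint supports. Also, for $\omega\in\Lambda^{t-1}U$,
$$\nabla(\mathbf u\wedge\omega)-\mathbf u\otimes\omega\ \in\ U\otimes(\mathbf u\wedge\Lambda^{t-2}U). \tag{9}$$
Let $V$ be the space of linear functionals $\phi$ on $U\otimes\Lambda^{t-1}U$ with $\phi\circ\nabla=0$. Its dimension is $d\binom d{t-1}-\binom dt=F$. The *$i$th share* of any functional on $U\otimes\Lambda^{t-1}U$ is its restriction to $\mathbf u_i\otimes\Lambda^{t-1}U$. A share has $\alpha_0$ symbols, and any $d$ shares determine the functional.

*Encoding.* Draw a uniform linear map $\Psi:\Lambda^tU'\to V$. Fix a basis of $V$, and let $g_1,\dots,g_F$ be the coordinates of $\Psi\circ\pi$. They are functionals on $\Lambda^tU$. Fix a linear right inverse $\chi$ of $\phi\mapsto\phi\circ\nabla$. For $a\in[1:F]$, independently draw $\phi^0_a$ uniformly from $V$ and put
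$$\phi_a=\phi_a^0+\chi(g_a),\qquad\text{so that}\quad\phi_a\circ\nabla=g_a .$$
Node $i$ stores its share of every $\phi_a$, and its share of $\Psi(\omega)$ for $\omega$ in a basis of $\Lambda^tU'$. This gives the stated $\alpha$.

*Recovery.* Suppose the vectors of $k$ nodes span $U_{\mathcal A}$. These nodes know each $\phi_a$ on $U_{\mathcal A}\otimes\Lambda^{t-1}U$, and hence each $g_a$ on $\Lambda^tU_{\mathcal A}$. Since $\pi$ maps this space onto $\Lambda^tU'$, they know $\Psi$. Any $d$ nodes know every $\phi_a$, and hence every $\phi^0_a$.

*Repair.* To repair node $j$, helper $i$ sends

1. the restrictions of all $\phi_a$ and all $\Psi(\omega)$ to $\mathbf u_i\otimes(\mathbf u_j\wedge\Lambda^{t-2}U)$;
2. its whole share of $\Psi(\omega)$ for $\omega\in\pi\mathbf u_j\wedge\Lambda^{t-1}U'$.

From $d$ helpers, the first part gives these functionals on $U\otimes(\mathbf u_j\wedge\Lambda^{t-2}U)$. The second gives each $g_a$ on $\mathbf u_j\wedge\Lambda^{t-1}U$. By (9), node $j$ recovers all its shares.

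*Secrecy.* Let $U_{\mathcal E}$ be the span of the $\ell$ eavesdropped vectors, and put $J=U\otimes(U_{\mathcal E}\wedge\Lambda^{t-2}U)$. Let $\mathsf E$ consist of all restrictions $\Psi(\omega)|_J$ and the restriction of $\Psi$ to $\pi U_{\mathcal E}\wedge\Lambda^{t-1}U'$. The eavesdropper's view is a function of $\mathsf E$ and $(\phi_a|_J)_a$.

Let $Y=\{\phi\in V:\phi|_J=0\}$. It contains the pullback of the analogue of $V$ for $U/U_{\mathcal E}$, so $\dim Y\ge B_0$. The kernel of $\Psi\mapsto\mathsf E$ is $\mathrm{Hom}(\Lambda^t(U'/\pi U_{\mathcal E}),Y)$, which has dimension at least $B_k$. Apply Lemma 1(i) over all $\mathcal E$. We obtain $B_k$ symbols of $\Psi$ that are independent of $\mathsf E$, and these form $\mathsf M_k$. We also obtain $B_0$ symbols of each $\phi_a^0$ that are independent of $\phi^0_a|_J$, and these form $\mathsf M_d$.

Condition on $(\Psi,\mathsf M_d)$. The restrictions $\phi_a|_J$ are then independent. Each is uniform among the functionals on $J$ that take the value $g_a(\omega)$ at $\nabla\omega$ whenever $\nabla\omega\in J$. Any such $\omega$ lies in $U_{\mathcal E}\wedge\Lambda^{t-1}U$, because $\nabla$ is injective for the quotient $U/U_{\mathcal E}$. So $g_a(\omega)$ is determined by $\mathsf E$.

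The conditional law of $(\phi_a|_J)_a$ thus depends only on $\mathsf E$. Since $\mathsf E$ is independent of $(\mathsf M_k,\mathsf M_d)$, so is the whole view. ∎

We now prove Theorem 1. The set $\mathcal G$ is nonempty if $d>(6t-3)\ell$. For $t\le7$ this follows from $d\ge40\ell$, and for $t\ge8$ it follows from (8).

Let $k\in\mathcal G$ and $\eta=\binom{k-\ell}t/\binom kt$. The code of Proposition 2 has storage
$$\frac{B_d}\Gamma+\frac{B_k}{\Gamma\eta}.$$
By Proposition 1 and (6), separate coding of the same messages needs at least $B_d/\Gamma+B_k/(k-\ell)$. It therefore suffices to prove $\Gamma\eta>k-\ell$.

By the union bound, $\binom{m-\ell}t/\binom mt\ge1-\ell t/m$ for $m\ge t+\ell$. Also $N/t\le\ell t+1$ by (1). Hence
$$\Gamma\ge\big(1-\tfrac1t\big)(N-\ell t)\ge d-2\ell t+\ell>k+2(\ell t-\ell).$$
On the other hand, $k\ge2\ell t$ gives
$$\frac{k-\ell}\eta\le k+(\ell t-\ell)\frac k{k-\ell t}\le k+2(\ell t-\ell).$$
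So $\alpha^*(\bar B^0)<\hat\alpha(\bar B^0)$ at the rate tuple $\bar B^0$ of Proposition 2.

Any $\bar B$ with $\bar B_k,\bar B_d>0$ is a convex combination of rate tuples that gives positive weight to $\bar B^0$. Since $\alpha^*\le\hat\alpha$, with $\alpha^*$ convex and $\hat\alpha$ linear, the theorem follows. ∎

The constant $40$ is not optimal. For $(d,\ell)=(29,1)$ we have $t=5$ and $\Gamma=20$. With $k=10$, each symbol of $\mathsf M_{10}$ costs $1/10$ in the joint code and at least $1/9$ in any separate code.

### C. Proof of Theorem 2

The code above carries only a small fraction of its data at the lower threshold. The next construction uses the parity checks more efficiently.

**Proposition 3.** *In the regime (2), let $\theta>0$ satisfy $\sum_ip_i(1-\theta u_i)e^{\theta u_i}\ge0$. Then $\limsup\Omega(\alpha^*_{\rm lin})\le\theta+1/\theta$.*

*Proof.* Fix an integer $h\ge1$. There are $Lh$ *layers*, and layer $\lambda$ belongs to message $i=\lceil\lambda/h\rceil$. For this $i$, put
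$$t_\lambda=\lceil\theta\tau\rceil+h\lambda,\qquad z_\lambda=p_i/h,\qquad\nu_\lambda=\theta u_i,\qquad\kappa_\lambda=1-(1-\nu_\lambda)e^{\nu_\lambda}\ge0 .$$

*Allocating the checks.* Layer $\lambda$ has supply $z_\lambda$ and demand $\kappa_\lambda z_\lambda$. The terms $(1-\kappa_\lambda)z_\lambda$ are first nonnegative and then nonpositive, and their total is nonnegative. So all their partial sums are nonnegative.

Let each layer in turn meet as much of its demand as possible from the unused supply of earlier layers, and let $\zeta_\lambda$ be its shortfall. If $\lambda$ is the last layer with a shortfall, all earlier supply is exhausted at its turn. Hence
$$\sum_{\lambda'}\zeta_{\lambda'}=\sum_{\lambda'\le\lambda}\kappa_{\lambda'}z_{\lambda'}-\sum_{\lambda'<\lambda}z_{\lambda'}\le z_\lambda\le\frac1h.$$
Put $\epsilon_\lambda=\zeta_\lambda+z_\lambda(\nu_\lambda^2+1)/h$. These numbers do not depend on $d$, and their sum $\epsilon$ is $O(1/h)$.

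*Encoding.* Layer $\lambda$ consists of copies of a layered code [20]. A copy has one *block* for each $t_\lambda$-subset $\mathcal T$ of the nodes, and the block puts one symbol on each node of $\mathcal T$. For a scale parameter $Z$, choose the total number $Z_\lambda$ of blocks so that
$$Z_\lambda(t_\lambda-1)Q_\lambda=(z_\lambda\theta\tau+\epsilon_\lambda)Z,\qquad Q_\lambda=\binom{N-\ell}{t_\lambda}\Big/\binom N{t_\lambda}. \tag{10}$$
Since $Q_\lambda\ge1-\ell t_\lambda/N$, we have $Z_\lambda=(z_\lambda+o(1))Z$. Assign the copies of each layer to *serve* later layers in the proportions allocated above. For each $d$ we may take $Z$ arbitrarily large, so rounding has no effect on the closed region.

In each block, all symbols but one are *free*. The last is fixed by prescribing the block sum. If the copy serves no layer, the sum is zero. If it serves layer $\lambda$, the sum of its block on $\mathcal T_0$ is a linear form in the free symbols of those blocks of layer $\lambda$ whose sets contain $\mathcal T_0$. The coefficients are chosen below. The vectors of free symbols of the layers are drawn independently and uniformly from subspaces $V_\lambda$ of codimension $\epsilon_\lambda Z$, also chosen below.

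*Repair.* Node $j$ downloads the other symbols of every block containing $j$. It completes these blocks from the last layer to the first. Each prescribed sum involves only blocks that contain $j$ and are already complete.

*Recovery.* A collector also works from the last layer down. Let layer $\lambda$ belong to message $i$, let $\mathcal A$ be a set of $k_i$ nodes, and suppose the later layers are known. Then the block sums of layer $\lambda$ are known. A block with $X$ nodes outside $\mathcal A$ leaves an ambiguity of dimension $\max(X-1,0)$. Let $Y$ be the direct sum of these ambiguity spaces, and choose a basis of it block by block.

Let $y$ be the number of basis vectors in blocks with $X\le h$. Let $y'$ be the number of blocks that serve layer $\lambda$ and lie inside $\mathcal A$. The collector knows the sums of these $y'$ blocks. Join such a basis vector, in a block on $\mathcal T$, to such a serving block on $\mathcal T_0$ if $\mathcal T_0\subseteq\mathcal T$.

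This bipartite graph has a matching of size $\min(y,y')$. To see this, assume $y,y'>0$ and choose an edge at random as follows.

1. Pick one of the $y$ vectors uniformly.
2. Pick a serving copy with probability proportional to its number of blocks inside $\mathcal A$.
3. Pick a block of that copy uniformly among those inside $\mathcal T\cap\mathcal A$. One exists because earlier layers have block size at most $t_\lambda-h$.

By symmetry under permutations of $\mathcal A$, the chosen block is uniform among the $y'$ blocks. Multiplying the edge probabilities by $\min(y,y')$ gives a fractional matching of that size. A bipartite graph then has an integral one of the same size.

Each form can take arbitrary values on its adjacent basis vectors. So a minor of order $\min(y,y')$ is a nonzero polynomial in the coefficients. Choose the coefficients to make these minors nonzero for all $\lambda$ and $\mathcal A$. The remaining ambiguity has dimension at most $\dim Y-\min(y,y')$.

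For a uniformly chosen block of any layer, $X$ is hypergeometric, with
$$\mathbb EX\to\nu_\lambda,\qquad\Pr(X=0)\to e^{-\nu_\lambda},\qquad\mathbb E[X(X-1)]\le\nu_\lambda^2+o(1).$$
Since $\mathbb E\max(X-1,0)=\mathbb EX-1+\Pr(X=0)$, it follows that
$$\frac{\dim Y}Z\to\kappa_\lambda z_\lambda e^{-\nu_\lambda},\qquad\frac{y'}Z\to(\kappa_\lambda z_\lambda-\zeta_\lambda)e^{-\nu_\lambda},\qquad\frac{\dim Y-y}Z\le\frac{z_\lambda\nu_\lambda^2}h+o(1).$$
For large $d$, the remaining ambiguity therefore has dimension at most $\epsilon_\lambda Z$. By Lemma 1(ii), we can choose $V_\lambda$ to meet it trivially for every $\mathcal A$. Later layers have thresholds at most $k_i$, so by downward induction any $k_i$ nodes decode layer $\lambda$.

*Secrecy.* The eavesdropper's view is a function of the free symbols of the blocks that meet $\mathcal E$, since the sums of these blocks involve only blocks that also meet $\mathcal E$. By (10), those free symbols vanish on a subspace of $V_\lambda$ of dimension at least $z_\lambda\theta\tau Z$. Lemma 1(i) gives this many secret symbols in layer $\lambda$. They are jointly secret because the free symbols of different layers are independent.

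*Storage.* Message $i$ has size $p_i\theta\tau Z$, and $N\alpha=\sum_\lambda Z_\lambda t_\lambda$. Moreover,
$$\frac{t_\lambda}{(t_\lambda-1)Q_\lambda}\le1+\frac{1/\theta+\theta+o(1)}\tau .$$
Thus (10) gives $\Omega\le\theta+1/\theta+\epsilon/\theta+o(1)$. Let $h\to\infty$. ∎

**Proof of (a) and (b).** Take any sequence of codes with bounded overhead. Rescale entropies and dimensions so that the total message size is $d$. Write
$$a_\ell=1+R/\tau,\qquad b_\ell=\Theta/s .$$
By (6), $d\le F_\ell\le n_\ell a_\ell\le da_\ell$, so $R\ge0$. The last inequality of (6), and (4) with $j=\ell$ and $r=\lceil x\tau\rceil$, give
$$\Omega\ge R+\Theta,\qquad\Theta\ge2x-x^2R-o(1)\quad\text{for every fixed }x>0. \tag{11}$$
Taking $x=1$ gives $\Omega\ge2-o(1)$. Together with Proposition 3 for $\theta=1$, this proves (b).

For a single message of threshold $k_i$, (6) also gives $R\ge u_i-o(1)$. With $x=1/\max(1,u_i)$, (11) yields $\Omega\ge f(u_i)-o(1)$. Proposition 3 with one message and $\theta=x$ matches this bound. Hence $\Omega(w_{k_i})\to f(u_i)$, which proves (a). ∎

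**Proof of (c).** Suppose that along a subsequence there are linear codes with overhead tending to $2$ and rates tending to $(p_i)$. We derive (3), keeping the scaling above. By (11), every limit point of $(R,\Theta)$ has $R+\Theta\le2$ and $R\Theta\ge1$. So $R\to1$ and $\Theta\to1$.

Let $C$ be the space of stored words on the last $n_\ell$ nodes when $\mathsf S_{\to[1:\ell]}=0$. Its projections have dimension $a=a_\ell\to1$, and its repair maps have rank $b_\ell=(1+o(1))/s$. Also
$$\dim C=(1+o(1))d,\qquad\rho(C)\le Rs .$$
Let $C[\mathcal X]$ be the subspace of words supported on $\mathcal X$, and let $l_q$ be its dimension when $|\mathcal X|=q$. Then
$$l_0=0,\qquad0\le l_{q+1}-l_q\le a,\qquad l_q\ge qa-\rho(C). \tag{12}$$

*Step 1: no subcode has a much higher rate than the whole.* Fix $\gamma\in(0,1)$ and a set $\mathcal Y$ of $m=\lfloor\gamma d\rfloor$ of these nodes. Lemma 3, applied to $C[\mathcal Y]$, gives
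$$\sum_r\mu_r\le\binom m2b_\ell=(1+o(1))\frac{m^2}{2s}.$$
By (12), $\rho(C[\mathcal Y])\le ma-l_m\le Rs$. The choice $D=C[\mathcal Y]$ therefore gives $\mu_r\ge m-(r+1)Rs$. So the terms with $r<m/(Rs)$ already sum to $(1+o(1))m^2/(2s)$, and the others sum to $o(m^2/s)$. The $\mu_r$ are nonnegative and nonincreasing, and $m/s\to\infty$. Hence there are integers $r$ with
$$r=(1+o(1))\,m/s,\qquad\mu_r=o(m). \tag{13}$$

*Step 2: words of low weight carry only messages of high threshold.* Let $\hat C$ be the span of the words of $C$ that are nonzero on at most $q+1$ nodes. The messages are linear functions on $C$, and by secrecy they take all their joint values there. If $N-k>q$, then $\mathsf M_k$ vanishes on $\hat C$, since each spanning word is zero on at least $k$ of the $N$ nodes. Therefore
$$\dim\hat C\le(G_q+o(1))\,d,\qquad G_q=\sum_{i:\,N-k_i\le q}p_i .$$

By symmetry and submodularity, the rank of $\hat C$ on $j$ nodes is concave in $j$. Its increment from $n_\ell-m$ to $n_\ell-m+1$ nodes is the dimension $g_q$ of the projection of $\hat C\cap C[\mathcal Y]$ to one node of $\mathcal Y$. Thus
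$$g_q\le\frac{\dim\hat C}{n_\ell-m+1}\le\frac{G_q}{1-\gamma}+o(1). \tag{14}$$

*Step 3: a recursion for $l_q$.* Fix $\bar u>u_L$ and let $q\le\bar us$. Take $\mathcal X\subset\mathcal Y$ of size $q$, and put
$$D=\sum_{j\in\mathcal Y\setminus\mathcal X}C[\mathcal X\cup\{j\}] .$$
Modulo $C[\mathcal X]$ this sum is direct, so $\dim D=l_q+(m-q)(l_{q+1}-l_q)$. The projections of $D$ have dimension $l_{q+1}-l_q$ on $\mathcal Y\setminus\mathcal X$, and at most $g_q$ on $\mathcal X$. Hence $\rho(D)\le qg_q-l_q$, and the definition of $\mu_r$ gives
$$(m-q)(l_{q+1}-l_q)+(r+1)l_q\le rqg_q+\mu_r .$$
Divide by $m$ and use (12)–(14). Uniformly in $q\le\bar us$,
$$l_{q+1}\le\Big(1-\frac1s\Big)l_q+\frac qs\cdot\frac{G_q}{1-\gamma}+o(1).$$

Iterate this up to $\bar q=\lfloor\bar us\rfloor$. Since $s\to\infty$, the resulting Riemann sums give
$$\limsup\frac{l_{\bar q}}s\le\frac1{1-\gamma}\sum_ip_i\int_{u_i}^{\bar u}ue^{u-\bar u}\,du=\frac{\bar u-1+e^{-\bar u}\sum_ip_i(1-u_i)e^{u_i}}{1-\gamma}.$$
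By (12), $\liminf l_{\bar q}/s\ge\bar u-1$. Letting $\gamma\to0$ yields (3). ∎

## V. Concluding Remarks

Without secrecy, separate coding achieves both ends of the multilevel tradeoff. With secrecy it still achieves the MBR point [11], but for $d\ge40\ell$ it misses the MSR point whenever all rates are positive. The savings we exhibit are small relative to the total storage. In the regime (2) with $u_1<1<u_L$, they are a constant fraction of the overhead.

We have not determined $\alpha^*$ for general rates, nor the exact set of pairs $(d,\ell)$ for which the conjecture of [11] fails. The necessity of (3) is proved only for linear codes. Its proof uses sums of subcodes, for which we know no entropic substitute.

## Appendix: Proof of the Subcode Lemma

For $D\subseteq C$, let $D^{\le i}$ consist of the words that vanish beyond coordinate $i$, and let $Z_i$ be its projection to $X_i$. Then $\sum_i\dim Z_i=\dim D$. Define
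$$D'=D\cap\bigoplus_iZ_i,\qquad\varphi(D)=\sum_{i<j}\dim f_{ij}(D_i).$$
The space $\bigoplus_iZ_i$ has codimension $\rho(D)$ in $\bigoplus_iD_i$. Hence
$$\dim D'\ge\dim D-\rho(D),\qquad\rho(D')\le\dim D-\dim D'\le\rho(D).$$
The $r$th iterate therefore satisfies $\dim D^{(r)}\ge\dim D-r\rho(D)$. The operation $D\mapsto D'$ preserves inclusions, so $\dim C^{(r)}\ge\mu_r$.

Fix $j$, and let $\Phi(c)=(f_{ij}(c_i))_{i<j}$ on $D^{\le j}$. By the repair hypothesis, $\ker\Phi\subseteq D^{\le j-1}$. Thus
$$\dim Z_j=\dim\Phi(D^{\le j})-\dim\Phi(D^{\le j-1}).$$
The first term is at most $\sum_{i<j}\dim f_{ij}(D_i)$. The second is at least $\sum_{i<j}\dim f_{ij}(Z_i)$, because the $i$th coordinate of $\Phi$ vanishes on $D^{\le i-1}$ and has image $f_{ij}(Z_i)$ on $D^{\le i}$.

Sum over $j$ and use $D'_i\subseteq Z_i$. This gives $\dim D\le\varphi(D)-\varphi(D')$. Applying it to $C,C',C'',\dots$ yields
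$$\varphi(C)\ge\sum_{r\ge0}\dim C^{(r)}\ge\sum_{r\ge0}\mu_r .\qquad∎$$
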